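# Safe Learning Reference Governor for Lightly Damped Modal Systems: Resonances, the Critical Hölder Exponent and Damping-Independent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The safe learning reference governor (LRG) extrapolates measured output peaks by assuming that the peak deviation $D$ is Hölder continuous with exponent $1/\beta$. This paper asks which such conditions hold when the damping $\zeta$ is small. We consider single-output closed loops that depend analytically on the set-point and, at each fixed set-point, are linear with $m$ modes, all lightly damped. If some frequency ratio varies, the best Hölder constant has order $\zeta^{-1/\beta}$, and for every fixed $\beta$ the LRG with a valid constant needs $\Omega(1/\zeta)$ updates to reach its first command. If $m\ge2$ and the frequencies are linearly independent functions, there is a sharp threshold: the condition holds uniformly in $\zeta$ at almost every set-point when $\beta>m/2$, and at almost none when $\beta\le m/2$. Under a rank condition on the frequency ratios, we characterize these set-points in the interior of the reference set, and show that the largest of $N$ sampled gradients, $1\ll N\le1/\zeta$, recovers only a fraction of order $(\zeta N)^{3/(m+1)}$ of the Lipschitz constant. Finally, for linearly independent frequencies and small $\zeta$, rounding the reference to a randomly shifted grid gives a governor that, with high probability, is safe and wastes a number of updates bounded independently of $\zeta$.

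## 1 Introduction

A reference governor enforces constraints by modifying the set-point supplied to a stable closed loop [2]. The safe learning reference governor (LRG) of Liu, Li, Kolmanovsky, Rizzo and Girard [1] does so without a model. It records the peak output deviation $D$ of each experiment and extrapolates these records using a known Hölder constant $L$ and exponent $1/\beta$. Its safety guarantee rests on this pair.

In [1], the Hölder condition is proved for linear time-invariant systems, with or without a power-law input nonlinearity. In these systems the natural frequencies do not depend on the operating point. In the fuel truck application of [1], the slosh frequency varies with the fill ratio, and $L$ is inferred from gradients at 80 sampled points. This raises a question. When lightly damped modes have frequencies that move with the operating point, which pairs $(L,\beta)$ are valid, and can sampling find them?

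Known Lipschitz constants also underlie safe optimization [4], [5], and their estimation from samples is studied in [6], [7]. These works treat general function classes and do not determine the regularity of a peak response. Data-driven governors such as [3] work with a set of models instead of extrapolating peaks.

The closest mathematical work concerns resonances. Time averages of systems driven at several frequencies become discontinuous at commensurate frequencies in the long-time limit [8]. The pointwise Hölder exponents of Thomae-type functions, which are defined explicitly through rational numbers, depend on the irrationality exponent [9]. Filling and hitting times of linear flows on tori are studied in [10]–[12]. We use the filling estimate of [10], [11] and a measure estimate of [13]. The new tool is a differential inequality for $D$ (Lemma 1), which turns filling estimates into sensitivity estimates valid at every damping level. To our knowledge, the resulting laws have not appeared before.

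For the modal systems of Section 2, the contributions are the following.

1. We show that the best Hölder constant is bounded if the frequency ratios are constant and has order $\zeta^{-1/\beta}$ otherwise. In the second case, no fixed $\beta$ saves the LRG from $\Omega(1/\zeta)$ needlessly cautious updates.
2. For $m\ge2$ linearly independent frequency functions, we show that the critical damping-uniform Hölder exponent is $2/m$ at almost every set-point and is almost never attained. Under a rank condition, we give a necessary and sufficient Diophantine condition at every interior set-point.
3. Under the same independence assumption, we show that the gradient of $D$ at a random point has scale $\zeta^{-(m-2)/(m+1)}$ and a heavy tail. Under the rank condition, the tail exponent is exactly $(m+1)/3$.
4. Under the same independence assumption, we give a randomized LRG that is safe with high probability for small $\zeta$. Its experiment length and its bound on wasted updates do not depend on $\zeta$.

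Section 2 formulates the problem. Section 3 presents the estimates, the algorithm and the main results. Section 4 applies them to sloshing, and Section 5 concludes. Two number-theoretic lemmas are proved in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm and $\operatorname{vol}$ for Lebesgue measure. Positive constants $c,C$ may change between occurrences. They may depend on the system data and on $\beta$, but never on $\zeta$.

## 2 Problem Formulation

Consider the closed loop

$$
\dot x=S(\nu)^{-1}\Lambda(\nu)S(\nu)\,(x-\bar x(\nu)),\qquad
y=\bar y(\nu)+\operatorname{Re}\sum_{j=1}^m\big[S(\nu)(x-\bar x(\nu))\big]_j, \tag{1}
$$

where $x\in\mathbb R^{2m}$, $\Lambda=\operatorname{diag}(-\zeta\sigma_j+i\omega_j)$ and $\zeta\in(0,1]$. The invertible real-linear map $S(\nu):\mathbb R^{2m}\to\mathbb C^m$ gives modal coordinates. The reference $\nu$ lies in a compact box $V\subset\mathbb R^{n_\nu}$ with nonempty interior. The constraint is $y\in Y$, where $Y\subsetneq\mathbb R$ is closed. Let $d(\nu)=\operatorname{dist}(\bar y(\nu),\mathbb R\setminus Y)$ and $d_{\max}=\max_V d$.

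The following is assumed throughout.

*(B1)* The functions $\bar x,\bar y,S$, $\sigma_j>0$ and $\omega_j>0$ are independent of $\zeta$ and real analytic on a connected open set containing $V$.

Where stated, we also use one of the following.

*(B2)* $m\ge2$, and the functions $\omega_1,\dots,\omega_m$ are linearly independent over $\mathbb R$.

*(B3)* $m\ge2$, and $\rho=(\omega_2/\omega_1,\dots,\omega_m/\omega_1)$ has rank $m-1$ at every point of $V$.

Assumption (B2) allows a scalar reference and any number of modes. Assumption (B3) implies (B2) and requires $n_\nu\ge m-1$.

An experiment $z=(\nu,\delta\nu,\delta x)$ applies the set-point $p=\nu+\delta\nu$ from the state $\bar x(\nu)+\delta x$. We use the norm $\|z\|=|\nu|+|\delta\nu|+|\delta x|$ and the compact convex set

$$Z=\{z:\ \nu\in V,\ p\in V,\ |\delta x|\le R\}.$$

Here $R>0$ is fixed so that $|S(p)^{-1}\xi|\le R$ whenever $p\in V$ and $|\xi|_1\le d_{\max}$. Put

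$$s=\bar y(p)-\bar y(\nu),\qquad \xi=S(p)\big(\bar x(\nu)+\delta x-\bar x(p)\big),\qquad \xi_j=a_je^{i\varphi_j},\quad a_j\ge0.$$

The peak deviation of [1] is then

$$
D(z)=P(p,\xi,s):=\sup_{t\ge0}|F(t)|,\qquad
F(t)=s+\sum_j a_je^{-\zeta\sigma_j(p)t}\cos\theta_j(t), \tag{2}
$$

where $\theta(t)=\varphi+t\omega(p)$. Assumption (A4) of [1], restricted to $Z$, asks for $L>0$ and $\beta\ge1$ such that

$$|D(z)-D(z')|\le L\|z-z'\|^{1/\beta}. \tag{3}$$

Let $L_\beta(\zeta)$ be the least $L$ for which (3) holds on $Z$.

Each experiment lasts a time $T$ and returns $\tilde D(z)=\max_{t\le T}|F(t)|+\varepsilon$. Assumption (A6) of [1] requires $\tilde D\ge D$. From the past experiments $z_i$, the LRG forms

$$
\overline D(z)=\min\Big\{L(|\delta\nu|+|\delta x|)^{1/\beta},\ \min_i\big(\tilde D(z_i)+L\|z-z_i\|^{1/\beta}\big)\Big\}. \tag{4}
$$

Given a command $r\in V$, it chooses $\delta\nu=\kappa(r-\nu)$ with $\kappa\in[0,1]$. It takes a nonzero step only if $\overline D(z)\le d(\nu)$.

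The estimate (4) uses (3) only around particular points. We therefore call a set-point $p$ **$\beta$-regular** if, for some $L$, (3) holds for all $\zeta\in(0,1]$, all $z\in Z$ with $\nu+\delta\nu=p$, and all $z'\in Z$. Peaks at such a set-point can be extrapolated with a constant that does not deteriorate as the damping vanishes.

## 3 Learning Reference Governor under Light Damping

### 3.1 Peak Deviation and Its Envelope

Define

$$A=|\xi|_1,\qquad E=|s|+A,\qquad \Delta=E-D,\qquad q=\Delta/A,$$

with $q=0$ if $A=0$. Since $|s|\le D\le E$, we have $0\le q\le1$. The envelope $E$ is independent of $\zeta$, is Lipschitz on $Z$, and vanishes at $(\nu,0,0)$. Any irregularity of $D$ thus comes from the deficit $\Delta$.

The first lemma shows that $D$ can be steep only where its deficit is large.

**Lemma 1:** Let $(p,\xi,s)$ move along a $C^1$ path with $p\in V$ and $A\le\max_ZA$. Then $P$ is locally Lipschitz along the path, and at every interior point of differentiability,

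$$|\dot P|\le|\dot s|+|\dot\xi|_1+C|\dot p|\big(1+q^{3/2}/\zeta\big), \tag{5}$$

where dots denote derivatives along the path.

**Proof:** For fixed $\zeta$, the derivatives of $F(t)$ in $(p,\xi,s)$ are bounded uniformly in $t$. This gives the Lipschitz property.

Set $F(\infty)=s$. At the given point, choose $t\in[0,\infty]$ and $\chi=\pm1$ with $P=\chi F(t)$. With $t$ and $\chi$ frozen, $P-\chi F(t)$ has a minimum there, so $P$ and $\chi F(t)$ have the same derivative. The cases $t=\infty$ and $A=0$ are immediate. Otherwise it suffices to bound $\nabla_pF(t)$.

Put $b_j=a_je^{-\zeta\sigma_jt}$ and $u=\zeta\sigma_0t$, where $\sigma_0=\min_{j}\min_V\sigma_j$. Then

$$qA\ \ge\ \sum_j(a_j-b_j)+\sum_jb_j(1-\chi\cos\theta_j).$$

Both sums are nonnegative. Hence $1-e^{-u}\le q$ and $\sum_j b_j\sin^2\theta_j\le2qA$.

Differentiating the decay rates contributes at most $CAue^{-u}\le C$. By the Cauchy–Schwarz inequality, differentiating the frequencies contributes at most

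$$Ct\sum_jb_j|\sin\theta_j|\le Ct\,(Ae^{-u})^{1/2}(2qA)^{1/2}\le C\zeta^{-1}q^{1/2}\,ue^{-u/2}.$$

Finally, $ue^{-u/2}\le1-e^{-u}\le q$. ∎

The size of the deficit is governed by

$$\mu_K(p)=\min\{|k\cdot\omega(p)|:\ k\in\mathbb Z^m,\ 0<|k|\le K\},\qquad K\ge1 .$$

Let $\theta^s=0$ if $s\ge0$ and $\theta^s=(\pi,\dots,\pi)$ otherwise. If $\theta(t)$ is within distance $\ell$ of $\theta^s$ modulo $2\pi\mathbb Z^m$, the inequality $1-e^{-u}\cos w\le u+w^2/2$ for $u\ge0$ gives

$$|F(t)|\ge E-CA(\zeta t+\ell^2). \tag{6}$$

The first assertion of the next lemma is the known filling estimate [10], [11]. We include its short proof.

**Lemma 2:** If $\mu=\mu_K(p)>0$, every orbit segment $\{\varphi+t\omega(p):0\le t\le C/\mu\}$ is $C/K$-dense modulo $2\pi\mathbb Z^m$. Consequently,

$$\max_{t\le C/\mu}|F(t)|\ge E-CA\big(K^{-2}+\zeta/\mu\big),\qquad q\le C\big(K^{-2}+\zeta/\mu\big). \tag{7}$$

**Proof:** The flatness theorem [15] gives a constant $C_m$ with the following property. If a symmetric convex body $Q\subset\mathbb R^m$ satisfies $\max_{w\in Q}k\cdot w\ge1$ for all nonzero $k\in\mathbb Z^m$, then $C_mQ+\mathbb Z^m=\mathbb R^m$.

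For $Q=\{t\omega+e:|t|\le1/\mu,\ |e|\le1/K\}$, this maximum is $|k\cdot\omega|/\mu+|k|/K\ge1$. Scaling by $2\pi$ and shifting time proves the density. Then (6) gives (7). ∎

Conversely, an integer relation between the phases can prevent their alignment.

**Lemma 3:** Let $k\in\mathbb Z^m\setminus\{0\}$, and suppose that $a_j\ge a>0$ whenever $k_j\ne0$. If $\operatorname{dist}(k\cdot\theta(t),\pi\mathbb Z)\ge\pi/4$, then $|F(t)|\le E-ca|k|^{-2}$.

**Proof:** For $\chi=1$, write $\theta(t)\equiv e$, and for $\chi=-1$, write $\theta(t)\equiv(\pi,\dots,\pi)+e$, with $e\in[-\pi,\pi]^m$. In both cases $|k\cdot e|\ge\pi/4$. Hence some $j$ with $k_j\ne0$ has $|e_j|\ge e_0:=\pi/(4\sqrt m|k|)$.

That mode contributes at most $a_j\cos e_0\le a_j-ca|k|^{-2}$ to $\chi F(t)$. Every other mode contributes at most its amplitude. ∎

The last two lemmas are proved in the Appendix. They say that most set-points have no unusually small divisor, and that such set-points still lie close to a transversal resonance.

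**Lemma 4:** Under (B2), there is $\alpha\in(0,1]$ such that, for all $K\ge1$ and $\gamma>0$,

$$\operatorname{vol}\{p\in V:\mu_K(p)\le\gamma K^{1-m}\}\le C\gamma^\alpha .$$

Under (B3), one can take $\alpha=1$.

**Lemma 5:** Let $B$ be a closed ball whose concentric double $2B$ lies in the interior of $V$. Let $v$ be a unit vector such that $\omega$ and $\partial_v\omega$ are linearly independent at every point of $2B$, and let $\gamma\in(0,1]$. There are $K_0,c,C$, depending on these choices, with the following property.

If $K\ge K_0$, $p\in B$ and $\mu_K(p)\ge\gamma K^{1-m}$, then there are $k\in\mathbb Z^m$ and $p'=p+h_0v$ such that

$$0<|k|\le CK,\qquad |h_0|\le CK^{-m},\qquad cK|h|\le|k\cdot\omega(p'+hv)|\le CK|h|\quad\text{for }|h|\le c .$$

### 3.2 Safe Learning Algorithm

By Lemma 2, an experiment away from resonances measures the envelope $E$, which is a well-behaved upper bound for $D$. Algorithm 1 arranges for all experiments to be of this kind.

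Let $L_0>0$ be any Lipschitz constant of $E$ on $Z$. Let the initial set-point $\nu_0$ satisfy $d(\nu_0)>0$. Choose $0<\varepsilon\le\min(1,d(\nu_0))$ so that $h_\varepsilon=\varepsilon/(L_0\sqrt{n_\nu})$ is less than the shortest side of $V$.

**Algorithm 1** (LRG on a randomly shifted grid)

1. Draw $u$ uniformly from $[0,h_\varepsilon)^{n_\nu}$ and set $\Gamma=(u+h_\varepsilon\mathbb Z^{n_\nu})\cap V$. Start at rest at $\nu_0$ with no data.
2. At each time $0,T,2T,\dots$, form (4) with $(L,\beta)=(L_0,1)$. Find the largest $\kappa\in[0,1]$ such that
$$\overline D(\nu,\kappa(r-\nu),\delta x)\le d(\nu)-\varepsilon .$$
3. If such a $\kappa$ exists, apply a point of $\Gamma$ nearest to $\nu+\kappa(r-\nu)$. Otherwise hold $\nu$ and set $\kappa=0$.
4. Record $(z,\tilde D(z))$ for the experiment actually performed.

For either governor, call an update **$\varepsilon$-wasteful** if $\kappa<1$ although the experiment performed has $D(z)\le d(\nu)-6\varepsilon$. Such an update withholds part of the command while leaving margin unused.

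### 3.3 Theoretical Properties

Fix $a>0$ such that $|S(p)^{-1}\xi|\le R/2$ whenever $p\in V$ and all $|\xi_j|\le2a$. For such $\xi$, the *test point* $z(p,\xi)=(p,0,S(p)^{-1}\xi)$ lies in $Z$ and is Lipschitz in $p$. Its envelope $|\xi|_1$ does not depend on $p$.

We begin with the constant required by the guarantee of [1].

**Proposition 1:** Fix $\beta\ge1$.

(i) If all ratios $\omega_j/\omega_1$ are constant, in particular if $m=1$, then $L_\beta(\zeta)\le C$.

(ii) Otherwise, for all small $\zeta$,

$$c\,\zeta^{-1/\beta}\le L_\beta(\zeta)\le C\zeta^{-1/\beta}.$$

In this case there is also $\varepsilon_0>0$, independent of $\zeta$, such that $\tilde D\ge D$ on $Z$ with $\varepsilon<\varepsilon_0$ requires $T\ge c/\zeta$.

**Proof:** (i) Use $t'=\omega_1(p)t$ as the time variable in (2). Then $p$ enters only through the decay rates, and $|\nabla_pF|\le C\zeta t'e^{-c\zeta t'}\le C$. Since $Z$ is bounded, the claim follows for every $\beta$.

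(ii) Lemma 1 and $0\le D\le E$ give $|D(z)-D(z')|\le C\min(1,\|z-z'\|/\zeta)$. This proves the upper bound.

For the lower bound, suppose that $\omega_2/\omega_1$ is nonconstant. Choose an interior point $p'$ and a unit vector $v$ such that this ratio is rational at $p'$ and has nonzero derivative along $v$. Excite only modes 1 and 2, each with amplitude $a$, so that the lemmas apply with $m=2$.

Let $k\in\mathbb Z^2$ be primitive with $k\cdot\omega(p')=0$, and choose $k\cdot\varphi=\pi/2$. By Lemma 3, the test point at $p'$ has $\Delta\ge c_0$, where $c_0>0$ is the deficit supplied by that lemma.

Put $p''=p'+M\zeta v$, with $M$ and $K$ fixed. Integer vectors of length at most $K$ that are not multiples of $k$ have nonzero scalar product with $\omega(p')$. Hence $\mu_K(p'')\ge cM\zeta$ for small $\zeta$, with $c$ independent of $M$ and $K$. By (7), the test point at $p''$ has

$$\Delta\le C(K^{-2}+M^{-1})\le c_0/2$$

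once $K$ and $M$ are large. Thus $D$ increases by at least $c_0/2$ over a distance at most $C\zeta$, which proves the lower bound.

At $p''$, the phase $k\cdot\theta(t)$ stays within $\pi/4$ of $\pi/2$ for $t\le c/\zeta$. On this interval $|F(t)|\le E-c_0\le D-c_0/2$. We can therefore take $\varepsilon_0=c_0/2$. ∎

The resonance lowers the peak, which is the dangerous direction for extrapolation. If $L=o(\zeta^{-1/\beta})$, $\varepsilon<\varepsilon_0$ is fixed and $\zeta$ is small, the record at $p'$ makes $\overline D$ smaller than $D$ at $p''$. A valid $L$, on the other hand, makes learning slow.

**Corollary 1:** In case (ii), fix $\beta$ and run the LRG of [1] with any $L\ge L_\beta(\zeta)$. Start at rest with no data at a point $\nu_0$ with $d(\nu_0)>0$, under a constant command $r\ne\nu_0$. For small $\zeta$, each of the first $\lfloor c/\zeta\rfloor$ updates has $\kappa<1$ and $d(\nu)-D(z)\ge d(\nu_0)/2$. These updates are all $\varepsilon$-wasteful if $12\varepsilon\le d(\nu_0)$.

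**Proof:** By (4), each new set-point is within $(d_{\max}/L)^\beta\le C\zeta$ of an earlier one. The reference moves monotonically towards $r$, so its total travel in $N$ updates is $\ell\le CN\zeta$.

An update multiplies $1+|\xi|_1$ by at most $1+C|\delta\nu|$, and the modal amplitudes decrease between updates. Therefore $D\le E\le C\ell+e^{C\ell}-1$, while $d(\nu)\ge d(\nu_0)-C\ell$. Both claims follow when $N\zeta$ is below a small constant. ∎

Raising $\beta$ thus does not change the order of the global extrapolation radius. At individual set-points it matters, and the threshold is determined by the number of modes.

**Proposition 2:** Let $\beta\ge1$.

(i) A set-point $p$ is $\beta$-regular if

$$\inf_{k\in\mathbb Z^m\setminus\{0\}}|k|^{2\beta-1}\,|k\cdot\omega(p)|>0. \tag{8}$$

(ii) Under (B2), the $\beta$-regular set-points have full measure in $V$ if $\beta>m/2$, and measure zero if $\beta\le m/2$.

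(iii) Under (B3), an interior point of $V$ is $\beta$-regular if and only if (8) holds.

**Proof:** Constants in this proof may depend on $p$. Put $\tau=2\beta-1\ge1$.

(i) The function $P$ is 1-Lipschitz in $(\xi,s)$ for the $\ell^1$ norm, and $(p,\xi,s)$ is Lipschitz in $z$. Since $D$ and $Z$ are bounded, it suffices to prove

$$|P(p',\xi,s)-P(p,\xi,s)|\le C\ell^{2/(\tau+1)}$$

for small $\ell=|p'-p|>0$.

By (8), $\mu_K(p)\ge\gamma K^{-\tau}$ for some $\gamma>0$. Let $L_\omega>0$ be a Lipschitz constant of $\omega$, and set

$$K=\min\Big\{\big(\gamma/(2L_\omega\ell)\big)^{1/(\tau+1)},\ \zeta^{-1/(\tau+2)}\Big\}\ge1 .$$

On the segment from $p$ to $p'$, we have $\mu_K\ge\gamma K^{-\tau}-L_\omega\ell K\ge\gamma K^{-\tau}/2$. By (7),

$$q\le C(K^{-2}+\zeta K^\tau)\le CK^{-2}$$

on the whole segment.

If the first term attains the minimum defining $K$, both peaks are within $CK^{-2}\le C\ell^{2/(\tau+1)}$ of the same envelope, and we are done. Otherwise $\zeta^{-1}=K^{\tau+2}$ and $K\le C\ell^{-1/(\tau+1)}$. Integrating (5) then bounds the difference by

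$$C\ell\,(1+K^{\tau-1})\le C\ell^{2/(\tau+1)} .$$

*A necessary condition.* Assume (B2) and let $p$ be $\beta$-regular. We claim that, for some $c>0$,

$$|p-p'|\ge c|k|^{-2\beta}\quad\text{whenever }p'\in V,\ k\in\mathbb Z^m\setminus\{0\},\ k\cdot\omega(p')=0. \tag{9}$$

Take test points with all amplitudes equal to $a$ and with $k\cdot\varphi=\pi/2$. By Lemma 3, $\Delta\ge c|k|^{-2}$ at $p'$ for every $\zeta$.

Every nonzero integer combination of the $\omega_j$ is a nonzero analytic function, so points with no resonance are dense. Given $\ell>|p-p'|$, choose such a point $p''$ within $\ell$ of $p$. By (7), its deficit tends to zero as $\zeta\to0$. Comparing both test points with the one at $p$ gives $c|k|^{-2}\le2L(C\ell)^{1/\beta}$. This proves (9).

(ii) Suppose that $\beta>m/2$, so $\tau>m-1$. By Lemma 4, the sets $\{\mu_{2^i}\le2^{-i\tau}\}$ have summable measures. The Borel–Cantelli lemma and the monotonicity of $\mu_K$ in $K$ give (8) almost everywhere.

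For the converse it suffices to treat $\beta=m/2$, since regularity for a smaller $\beta$ implies regularity for this one. Let $N_c$ be the closed set of points satisfying (9) with a given $c$.

By Lemma 4 and Fatou's lemma, almost every $p$ admits $\gamma\in(0,1]$ with $\mu_K(p)\ge\gamma K^{1-m}$ for infinitely many integers $K$. Almost every $p$ is also interior and satisfies $\nabla(\omega_2/\omega_1)(p)\ne0$. At such a point, Lemma 5 applies on a small ball. For arbitrarily large $K$, it gives a resonance $p'$ with $|k|\le CK$ and $|p-p'|\le CK^{-m}$.

The open ball of radius $c(CK)^{-m}$ about $p'$ is disjoint from $N_c$. Hence $p$ is not a density point of $N_c$. By Lebesgue's density theorem, $N_c$ is null. Taking the union over $c=1,\frac12,\frac13,\dots$ proves (ii).

(iii) Let $p$ be interior and $\beta$-regular, and write $k=(k_1,k')$. Only vectors with small $|k\cdot\omega(p)|/|k|$ can violate (8), and these satisfy $|k'|\ge c|k|$.

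For such $k$, the point $\rho(p)$ is within $C|k\cdot\omega(p)|/|k|$ of the hyperplane $\{w:k_1+k'\cdot w=0\}$. By (B3), $\rho$ has a Lipschitz local right inverse through $p$. There is therefore $p'\in V$ with $k\cdot\omega(p')=0$ and $|p-p'|\le C|k\cdot\omega(p)|/|k|$. Now (9) gives (8). ∎

Under (B2), the Lipschitz condition therefore fails to be uniform in $\zeta$ at almost every set-point, although (1) is analytic and exponentially stable at each set-point. For two modes under (B3), it is uniform at an interior set-point exactly when the frequency ratio is badly approximable.

We next determine what sampled gradients reveal. Let $z$ be uniformly distributed in $Z$, and put

$$G=|\nabla D(z)|,\qquad G_*=\zeta^{-(m-2)/(m+1)} .$$

The gradient exists almost surely because $D$ is Lipschitz for each $\zeta$.

**Proposition 3:** Assume (B2), and let $\alpha$ be as in Lemma 4. For all small $\zeta$,

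$$\Pr(G>\lambda G_*)\le C\lambda^{-\alpha(m+1)/3}\qquad\text{for }\lambda\ge1,$$

$$\Pr(G>\lambda G_*)\ge c\,\lambda^{-(m+1)/3}\qquad\text{for }1\le\lambda\le c\,\zeta^{-3/(m+1)} .$$

Under (B3), the two exponents coincide.

**Proof:** *Upper bound.* We may assume that $\lambda$ is large. By (5), $G>\lambda G_*$ implies $q\ge q_0:=c(\zeta\lambda G_*)^{2/3}$, so we may also assume $q_0\le1$.

Let $C_1\ge1$ be the constant in the second inequality of (7), and take $K=(2C_1/q_0)^{1/2}$. Then $q\ge q_0$ forces $\mu_K(p)\le\zeta K^2$. Since $p$ is uniform in $V$, Lemma 4 bounds the probability by $C(\zeta K^{m+1})^\alpha$. Finally, $\zeta G_*=\zeta^{3/(m+1)}$ gives $\zeta K^{m+1}=C\lambda^{-(m+1)/3}$.

*Lower bound.* Choose $B$ and $v$ as in Lemma 5, with $B$ so small that $|\bar x(p)-\bar x(\nu)|\le R/2$ for $\nu,p\in2B$. We use $(\nu,p,\xi)$ as coordinates on the region

$$\nu,p\in2B,\qquad a\le a_j\le2a .$$

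This region lies in $Z$. The coordinate change and its inverse have bounded derivatives and do not depend on $\zeta$.

By Lemma 4, fix $\gamma$ so that $B_K=\{p\in B:\mu_K(p)\ge\gamma K^{1-m}\}$ has at least half the volume of $B$ for every $K\ge1$. We will choose $\eta$ small, then $M$ large, then $c_1\le1/M$ small. Suppose that

$$K\ge K_0,\qquad \zeta K^{m+1}\le c_1. \tag{10}$$

Fix $\nu$, the amplitudes and $p\in B_K$. Take $k$ and $p'$ from Lemma 5, and put

$$p''=p'+M\zeta Kv,\qquad u=|k\cdot\omega(p'')|,\qquad t_0=\pi/(2u).$$

Enlarging $K_0$ if needed, we have $p',p''\in2B$, $|p''-p|\le CK^{-m}$ and $cM\zeta K^2\le u\le CM\zeta K^2$. With $s=\bar y(p'')-\bar y(\nu)$, define the set of phases

$$\Phi=\{\theta^s-t\omega(p'')+e:\ t_0\le t\le t_0+K^{m-1},\ |e|\le\eta/K\}\pmod{2\pi\mathbb Z^m}.$$

*Step 1: $\Phi$ has volume at least $c\eta^m$.* By Lemma 2, an orbit of $\omega(p)$ of duration $CK^{m-1}$ is $C/K$-dense. Replacing $\omega(p)$ by $\omega(p'')$ moves its points by at most $C/K$. Hence $C\eta^{-m}$ translates of $\Phi$ cover the torus.

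*Step 2: for $\varphi\in\Phi$, the deficit drops between $p'$ and $p''$.* Modulo $\pi$, the number $k\cdot\varphi$ is within

$$uK^{m-1}+C\eta\le C(Mc_1+\eta)\le\pi/4$$

of $\pi/2$. Since $k\cdot\omega(p')=0$, Lemma 3 gives $\Delta(p')\ge c_0K^{-2}$, with $c_0$ independent of $\eta,M,c_1$.

At $p''$, the phases come within $\eta/K$ of $\theta^s$ by time $t_0+K^{m-1}$. By (6),

$$\Delta(p'')\le C(M^{-1}+c_1+\eta^2)K^{-2}\le\tfrac12c_0K^{-2}.$$

*Step 3: the drop cannot be concentrated on a very short set.* The segment $[p',p'']$ has length $M\zeta K$. It contains a subsegment $J$ on which $\Delta$ passes from $c_0K^{-2}$ to $\frac12c_0K^{-2}$ and stays between these values. By (5) and $\zeta K^3\le c_1$, we have $|\partial_v\Delta|\le C/(\zeta K^3)$ almost everywhere on $J$.

Points with $|\partial_v\Delta|\le c_0/(4M\zeta K^3)$ account for at most half of the drop. Therefore

$$|\partial_v\Delta|>\frac{c_0}{4M\zeta K^3} \tag{11}$$

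on a subset of $J$ of length at least $c\zeta K$.

*Step 4: averaging.* Let $W$ be the part of the coordinate region on which (11) holds. Steps 1–3 give

$$\int_{[0,2\pi)^m}\int_{|h|\le CK^{-m}}\mathbf 1_W(\nu,p+hv,\xi)\,dh\,d\varphi\ \ge\ c\zeta K .$$

Integrating over $p\in B_K$, $\nu$ and the amplitudes yields $\operatorname{vol}(W)\ge c\zeta K^{m+1}$.

Since $E$ is Lipschitz, almost everywhere on $W$ we have $G\ge c/(\zeta K^3)-C>c_2/(\zeta K^3)$, provided $c_1$ is small. Thus, under (10),

$$\Pr\big(G>c_2/(\zeta K^3)\big)\ge c\,\zeta K^{m+1}.$$

Setting $c_2/(\zeta K^3)=\lambda G_*$ gives $\zeta K^{m+1}=(c_2/\lambda)^{(m+1)/3}$. Condition (10) becomes $\lambda_0\le\lambda\le c\zeta^{-3/(m+1)}$ for a constant $\lambda_0$. The range $1\le\lambda<\lambda_0$ follows by monotonicity. ∎

**Corollary 2:** Assume (B3), and let $\hat L_N$ be the largest of $N$ independent samples of $G$. For every $\delta_0\in(0,1)$, there are $c,C,N_0$ such that, for small $\zeta$ and $N_0\le N\le1/\zeta$,

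$$c\,(\zeta N)^{3/(m+1)}\le\frac{\hat L_N}{L_1(\zeta)}\le C(\zeta N)^{3/(m+1)}$$

with probability at least $1-\delta_0$.

**Proof:** Put $\lambda=(bN)^{3/(m+1)}$. For large $b$, Proposition 3 and a union bound give $\Pr(\hat L_N>\lambda G_*)\le C/b$. For small $b$ and $N\ge1/b$, independence gives $\Pr(\hat L_N\le\lambda G_*)\le e^{-c/b}$. Now use $G_*=\zeta^{-1}\zeta^{3/(m+1)}$ and Proposition 1. ∎

Under (B3), uniform gradient sampling therefore needs on the order of $1/\zeta$ points to find the Lipschitz constant within a fixed factor. Algorithm 1 does not need that constant.

**Proposition 4:** Assume (B2). Outside a set of grid shifts of probability at most

$$C\,\varepsilon^{-n_\nu-\alpha(m-1)/2}\,\big(1/T+\zeta/\varepsilon\big)^{\alpha}, \tag{12}$$

Algorithm 1 has the following properties for every command sequence in $V$.

(i) The constraint $y(t)\in Y$ holds for all $t\ge0$.

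(ii) At most $C\varepsilon^{-2(n_\nu+m)}$ updates are $\varepsilon$-wasteful.

The constants may depend on $L_0$, but not on $\varepsilon$, $T$ or $\zeta$.

**Proof:** Let $K=C_2\varepsilon^{-1/2}$ and $\mu_0=C_2(1/T+\zeta/\varepsilon)$, with $C_2$ large. By (7), every $z\in Z$ with $\mu_K(p)>\mu_0$ satisfies

$$E(z)\le\tilde D(z)\le D(z)+\varepsilon\le E(z)+\varepsilon. \tag{13}$$

By Lemma 4, the expected number of points of $\Gamma$ with $\mu_K\le\mu_0$ is at most $Ch_\varepsilon^{-n_\nu}(\mu_0K^{m-1})^\alpha$. This is bounded by (12). Assume from now on that there are no such points.

(i) We show by induction that all experiments lie in $Z$, have $p\in\Gamma$ and are safe. At the first update $\kappa=0$ is feasible, so the reference moves to $\Gamma$. It remains there afterwards.

For the data collected so far, (13) and the Lipschitz property of $E$ give $\overline D\ge E$ on $Z$. Rounding changes an accepted experiment by at most $\varepsilon/L_0$. The experiment performed therefore has $E(z)\le d(\nu)$, where $d(\nu)\ge\varepsilon>0$.

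While its set-point is held, the output stays in the closed interval of radius $d(\nu)$ about $\bar y(\nu)$, which lies in $Y$. The sum of the modal amplitudes stays at most $d_{\max}$, so $|\delta x|\le R$ at later samples. A hold only continues the last accepted trajectory. This completes the induction.

(ii) If $\kappa<1$, the experiment performed satisfies $\overline D(z)\ge d(\nu)-2\varepsilon$. For a hold, this is because $\kappa=0$ is infeasible. Otherwise the inequality in step 2 of the algorithm is tight, and rounding changes $\overline D$ by at most $\varepsilon$.

For every earlier experiment $z_i$, (13) gives

$$\overline D(z)\le E(z_i)+\varepsilon+L_0\|z-z_i\|\le D(z)+2\varepsilon+2L_0\|z-z_i\| .$$

At a wasteful update, it follows that $\|z-z_i\|\ge\varepsilon/L_0$. The wasteful experiments are thus $\varepsilon/L_0$-separated in the bounded set $Z\subset\mathbb R^{2n_\nu+2m}$. The standard packing bound proves (ii). ∎

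Given $\varepsilon$ and a confidence level, (12) yields a single experiment length $T$ that works for all sufficiently small $\zeta$. The total duration of the wasteful updates is then bounded independently of $\zeta$. For the original LRG with fixed $\beta$, valid constants and small $\varepsilon$, Proposition 1 and Corollary 1 show that this duration is at least $c/\zeta^2$ under a constant command.

## 4 Application to Liquid Sloshing

In [1], the estimate $\overline D$ is also made a function of the fill ratio. Propositions 1–3 concern only the function $D$, so they apply when $p$ is such a scheduling parameter.

Consider a rectangular tank of width $w$ filled to depth $H$, and put $p=\pi H/w$. In linear sloshing theory [16], the antisymmetric modes have frequencies

$$\omega_j(p)^2=\frac{\pi g}{w}\,(2j-1)\tanh\big((2j-1)p\big).$$

Take a model of the form (1), satisfying (B1), with the first $m\ge2$ of these frequencies and with $p$ in a compact interval of positive depths.

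Assumption (B2) holds for every such $m$. A linear relation between the $\omega_j$ would extend analytically to all $p>0$. With $X=e^{-2p}$,

$$\sqrt{\tanh(np)}=1-X^n+O(X^{2n}).$$

The term $X^n$ belonging to the lowest mode in the relation could not cancel. The critical Hölder exponent is therefore $2/m$ at almost every depth, and it decreases with every mode retained.

For $m=2$,

$$\Big(\frac{\omega_2}{\omega_1}\Big)^2=\frac{3(3+\tanh^2p)}{1+3\tanh^2p}$$

has nonzero derivative, so (B3) holds. By Corollary 2, $N$ sampled gradients recover a fraction of order $\zeta N$ of the Lipschitz constant, for $N_0\le N\le1/\zeta$.

The frequency ratio equals 2 when $\tanh^2p=5/9$, that is, at $H/w\approx0.306$. Take $s=0$, equal decay rates, equal amplitudes $a$ and $\varphi=(-\pi/2,-\pi/2)$. At this depth,

$$D\le a\max_\theta|\sin\theta+\sin2\theta|<1.761\,a$$

for every $\zeta$. At every nonresonant depth, however close, $D\to2a$ as $\zeta\to0$. A record at the resonant depth thus understates neighboring peaks by about 12% in this limit.

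## 5 Conclusion

For the lightly damped modal systems (1), the Hölder assumption of the LRG is an arithmetic condition on the frequencies. A varying frequency ratio makes the global constant diverge as the damping vanishes. For linearly independent frequencies, almost every set-point still admits damping-independent extrapolation with every exponent below $2/m$, and almost none does with exponent $2/m$. In that setting, keeping the experiments on a randomly shifted grid removes the dependence of the number and duration of wasteful updates on small damping.

The analysis assumes a scalar output, exact measurements, and linear dynamics with only lightly damped modes at each fixed set-point. It does not cover the nonlinear truck model of [1] and makes no claim about the simulations there. The two tail exponents in Proposition 3 are shown to agree only under (B3). The guarantee for Algorithm 1 is probabilistic, and using it requires prior bounds on $L_0$ and on the constants in (12).

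## Appendix

**Proof of Lemma 4:** We may assume that $\gamma$ is small. Write $k=(k_1,k')$. If $k\ne0$ and $|k\cdot\omega(p)|\le\gamma K^{1-m}$, then $|k'|\ge c|k|$ and

$$|k_1+k'\cdot\rho(p)|\le C\gamma K^{1-m}. \tag{14}$$

Under (B3), $\rho$ maps Lebesgue measure on $V$ to a measure with bounded density and bounded support. For each $k$, the set defined by (14) then has volume at most $C\gamma K^{1-m}/|k|$. Summing over $0<|k|\le K$ gives $C\gamma$.

Under (B2), we use the following special case of [13, Theorem 1.4]. Let $\rho$ be an analytic map from a connected open set to $\mathbb R^n$, with $1,\rho_1,\dots,\rho_n$ linearly independent. Every point is the center of a ball for which there are $C,\alpha'>0$ with the following property. Suppose $0<\delta\le1$, $H\ge1$, $J>0$ and $\delta JH^{n-1}\le1$. Then the points of the ball at which some nonzero $k'\in\mathbb Z^n$ satisfies

$$\operatorname{dist}(k'\cdot\rho,\mathbb Z)<\delta,\qquad|\nabla(k'\cdot\rho)|<J,\qquad\max_j|k'_j|<H$$

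have measure at most $C\max\{\delta,(\delta JH^{n-1})^{1/(n+1)}\}^{\alpha'}$.

Apply this with $n=m-1$, $\delta=C\gamma K^{1-m}$, $J=CK$ and $H=2K$. Then $\delta JH^{n-1}\le C\gamma$. Covering $V$ by finitely many such balls proves the lemma. ∎

**Proof of Lemma 5:** The argument is a version of a classical construction in the approximation of real numbers by algebraic numbers; compare [14].

For large $K$, the symmetric convex body

$$Q=\{w\in\mathbb R^m:\ |w|\le K,\ |w\cdot\omega(p)|\le K^{1-m}\}$$

has volume at least $c$. Its first successive minimum with respect to $\mathbb Z^m$ is at least $\gamma$. By Minkowski's second theorem, its last minimum is at most $C$. Hence $CQ$ contains linearly independent integer vectors $k^1,\dots,k^m$.

Choose an orthonormal basis with $e_1$ parallel to $\omega(p)$ and with $\partial_v\omega(p)$ in the span of $e_1,e_2$. Expanding the determinant in this basis gives

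$$1\le|\det(k^1,\dots,k^m)|\le CK^{1-m}K^{m-2}\max_i|k^i\cdot e_2| .$$

Some $k=k^i$ therefore satisfies $|k\cdot e_2|\ge cK$. The component of $\partial_v\omega(p)$ along $e_2$ is bounded away from zero on $B$, and $|k\cdot e_1|\le CK^{1-m}$. Thus $|k\cdot\partial_v\omega(p)|\ge cK$ for large $K$.

Since $|k|\le CK$, the derivative of $h\mapsto k\cdot\omega(p+hv)$ keeps its sign and has modulus between $cK$ and $CK$ on a fixed neighborhood of zero. The function itself has modulus at most $CK^{1-m}$ at zero. It therefore has a root $h_0$ with $|h_0|\le CK^{-m}$. Integrating the derivative from $h_0$ gives the remaining inequalities. ∎
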